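# The Limits of Datamining on Overlapping Vertically Partitioned SuLQ Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork and Nissim asked what can be learned about attributes kept in separate databases, each of which answers counting queries with noise. Their model lets the databases overlap, and overlap destroys the independence on which the known tight lower bounds rest. We prove a lower bound that holds for every pattern of overlap.

Suppose an analyst asks $T$ adaptive counting queries about $n$ independent rows, and the answers carry Gaussian noise of variance $\sigma^2\ge 1000\,T\ln(n+T)$. If a bounded function of a row is uncorrelated with the permitted queries, the answers reduce the variance of its count by only $O(T\log n)$. The constant does not depend on the number of attributes or databases.

For a fixed number of attributes, and $\sigma^2=T\cdot\mathrm{polylog}(n)\le n$, this yields a dichotomy. A count that splits into counts held by single databases can be learned with polylogarithmic error. Every other count has optimal error $\tilde\Theta(n/\sqrt T)$. The upper bound answers the question of Dwork and Nissim on 3-ary functions. For three pairwise overlapping databases that publish independently, we also prove an $\Omega(\sqrt n)$ bound against arbitrary mechanisms with constant pure differential privacy.

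**Keywords:** Data Privacy, Statistical Databases, Vertically Partitioned Databases, Number on the Forehead.

## 1 Introduction

In their work on sub-linear queries (SuLQ) databases, Dwork and Nissim [13], building on Dinur and Nissim [11], showed that noisy counts can reveal statistics that no query mentions. From $T$ queries to two single-attribute databases, an analyst can estimate the joint frequency of the attributes to within about $1/\sqrt T$. Their model allows several databases with overlapping sets of attributes. They left open how to learn functions of three separately stored attributes.

We study how much such a system can reveal. The basic hard case has three attributes $x,y,z$ and three databases, holding $(x,y)$, $(x,z)$ and $(y,z)$. Every pairwise count can be learned with very small error. Can adaptive questioning, followed by unlimited computation, extract a three-way count with similar accuracy? We show that it cannot. For such a count, $T$ noisy answers are worth no more than $O(T\log n)$ raw records.

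**Methodology.** We place no restriction on the analyst's strategy or running time. Hence we study the a posteriori distribution of the data, which determines the best possible estimate. For disjoint databases with independent contents, this distribution is a product over the databases. With overlap it is not. We use instead the fact that its logarithm is quadratic in the counts.

**Privacy.** Our assumption on the noise is
$$\sigma^2\ \ge\ 1000\,T\ln(n+T),\tag{1}$$
where $T$ counts the queries to all databases together. The calibration of [13] is $\sigma^2=\Theta(T\log^6 n/\delta^2)$ for privacy parameter $\delta$. It satisfies (1) for bounded $\delta$, sub-linear $T$ and large $n$. So does the usual Gaussian calibration for differential privacy with constant $\varepsilon$, negligible failure probability and polynomially many queries.

**The Role of the Noise.** Some assumption on the noise is necessary. Let there be $k>1+\log_2 n$ attributes and $k$ databases, the $j$th holding every attribute except the $j$th. Babai, Gál, Kimmel and Lokam [5] showed that $k^2$ *exact* counting queries then determine the count of every symmetric function of the attributes, including their parity. Under (1), we show that on uniform data the parity count retains a $1-o(1)$ fraction of its variance.

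### 1.1 Our Results

The first three results concern independent rows and noise satisfying (1).

1. **A limit on all analysts (Theorem 2).** Let $h$ be a function of a row, with $|h|\le1$, that is uncorrelated with every permitted query. With Gaussian noise, the answers reduce the expected variance of $\sum_i h(d_i)$ by at most $55\,T\ln(1+n/\sigma^2)+1$. This holds for every finite row domain, every row distribution and every class of queries.

2. **Datamining of $k$-ary functions (Theorem 4).** Fix $k$ and let $\sigma^2\le n$. Suppose each Fourier monomial of $f$ can be covered by $\kappa\ge2$ databases. Then non-adaptive queries estimate the frequency of $f$ in identically distributed rows to within $O((\sigma^2/T)^{\kappa/2-1}/\sqrt T)$. Three single-attribute databases give error $O(\sigma/T)$, which solves the first open problem of [13].

3. **A dichotomy (Corollary 2).** In the same setting, a sum of single-database functions can be counted with error $O(\sigma/\sqrt T)$. Every other function requires error $\Omega(n/\sqrt{T\log n})$. This is tight up to polylogarithmic factors when $\kappa=2$, and for all $\kappa$ when $\sigma^2/T$ is polylogarithmic. It also holds for the binomial noise of [13].

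The main tool is Theorem 1. It determines the a posteriori variance of every count, within a factor of about 3, as the residual of a linear regression.

**Datamining on Published Statistics.** The results above concern databases that add noise to counts. For the three pairwise overlapping databases we also treat arbitrary $\varepsilon$-differentially private mechanisms, provided one database is consulted only after the other two have finished. This includes independent publication. The error on the three-way parity count is then $\Omega(\sqrt n)$ for every constant $\varepsilon$ (Theorem 5).

### 1.2 Related Work

Differential privacy was defined in [12]. McGregor, Mironov, Pitassi, Reingold, Talwar and Vadhan [19] proved that two differentially private parties with disjoint data need error $\tilde\Omega(\sqrt n)$ for the inner product. Haitner, Mazor, Silbak and Tsfadia [15] obtained the sharp order for every constant $\varepsilon$. These are the closest results to ours. They cover all private mechanisms, and they extend to overlapping databases when two interacting attributes are never stored together. They do not apply to the three databases above.

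For disjoint data, sharp rates are known for estimating a correlation under communication constraints [14]. Private estimation across a vertical partition is studied in [2,4,10]. Sawettamalya and Yu [24] analyze the a posteriori variance of a sum in two-party protocols. Randomized response [27] estimates functions of any fixed number of attributes, but it releases a value for every row. Our algorithm uses sub-linearly many counts. It extends the use of covariances of noisy sums [13,10] to higher cumulants.

Databases that each miss one attribute form the number-on-the-forehead model of communication. The discrepancy-based lower bounds for that model [6,25] become trivial beyond $\log n$ parties. They also apply to quantum protocols [18], which can count with error $O(n/T)$ using $\tilde O(T)$ qubits by amplitude estimation [9]. Such methods therefore cannot give the bound $n/\sqrt T$.

Our proof borrows several ideas. Comparing two independent copies of a spin system is a classical device [17]; its Gaussian form appears in [22]. We combine it with the Hubbard–Stratonovich transformation and with log-concavity arguments in the style of Brascamp and Lieb [8]. The distribution in Lemma 1 is an Ising model with a negative semidefinite interaction of arbitrary rank. Models with large negative eigenvalues are studied in [3,16]. We handle adaptivity through mutual information, following Russo and Zou [23].

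## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order and $\mathrm{SD}$ for statistical distance. Mutual information $I(\cdot\,;\cdot)$ and relative entropy $\mathrm{KL}$ are measured in nats. Tildes hide factors polylogarithmic in $n$. Throughout, $n,T\ge1$ and
$$N=n+T,\qquad \rho=T/\sigma^2,\qquad L=T\ln(1+n/\sigma^2).$$
Thus (1) says that $\rho\le 1/(1000\ln N)$. It implies $L\le\rho n=o(n)$.

### 2.1 The Database Model

The data are $d=(d_1,\dots,d_n)$, where the rows lie in a finite set $\mathcal X$. Row $i$ is drawn from a distribution $\mathcal D_i$, independently of the others.

**Statistical Queries.** A query is a tuple $q=(q_1,\dots,q_n)$ of functions $q_i:\mathcal X\to[0,1]$. Its exact answer is $\sum_i q_i(d_i)$. In a *subset query*, the type used in [13], $q_i$ is a fixed Boolean function on a chosen set of rows and zero elsewhere. Our lower bounds allow all queries. Our algorithms use only subset queries.

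In a *vertical partition*, $\mathcal X=\{0,1\}^k$ and database $j$ holds a set $A_j\subseteq[k]$ of attributes. The sets may overlap. In a query to database $j$, each $q_i$ depends only on the attributes in $A_j$.

**Perturbation.** Each answer is perturbed by an independent $\mathcal N(0,\sigma^2)$ variable. The analyst asks $T$ queries, choosing each from her coins and the earlier answers. Her *view* $\tau$ consists of the coins and the answers.

### 2.2 Probability Tools

The noise in [13] is binomial. The following standard estimate lets us pass between the two kinds of noise.

**Proposition 1.** *Let $R=4\sigma^2$ be an integer. Let $U$ be a centered sum of $R$ fair bits, plus an independent uniform variable on $[-\frac12,\frac12]$. Then $T$ independent copies of $U$ are within statistical distance $O(\sqrt\rho)$ of $T$ independent $\mathcal N(0,\sigma^2)$ variables.*

*Proof.* By Stirling's formula, at a point $z\sigma$ with $|z|\le R^{1/8}$ the two densities have ratio $1+O((1+|z|)/\sqrt R)$. Both distributions put mass $e^{-\Omega(R^{1/4})}$ on the remaining points. Their squared Hellinger distance is therefore $O(1/R)$, and that of the $T$-fold products is $O(T/R)$. ∎

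For subset queries the analyst can add the uniform term herself, or remove it by rounding. Under (1), success probabilities therefore transfer between the two kinds of noise up to $o(1)$.

The next inequality is of the self-normalized type studied in [1,7].

**Proposition 2.** *Let $(v_i,\phi_i)\in\mathbb R\times\mathbb R^T$ be independent and finitely supported, with $v_i^2\le2$ and $\mathbf E[v_i\phi_i]=0$. Put $M=\sum_i v_i\phi_i$, $\hat\Sigma=\sum_i\phi_i\phi_i^\top$ and $G=\mathrm{Id}+\hat\Sigma+\mathbf E\hat\Sigma$. Then*
$$\mathbf E\exp\left(\tfrac14M^\top G^{-1}M-\tfrac12\ln\det G\right)\le1 .$$

*Proof.* For real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. So a centered variable $x$ satisfies $\mathbf E\,e^{x-x^2/2}\le e^{\mathbf E[x^2]/2}$. Apply this to $x_i=v_i\langle\lambda,\phi_i\rangle/\sqrt2$, noting that $x_i^2\le\langle\lambda,\phi_i\rangle^2$. For every $\lambda\in\mathbb R^T$ we get
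$$\mathbf E\exp\left(\langle\lambda,M\rangle/\sqrt2-\tfrac12\lambda^\top(G-\mathrm{Id})\lambda\right)\le1 .$$
Now average over a standard Gaussian $\lambda$. ∎

**Proposition 3.** *Let $X_1,\dots,X_n$ be an adapted sequence of $T\times T$ matrices with $0\preceq X_i\preceq\rho\,\mathrm{Id}$. Let $\bar X_i$ be the expectation of $X_i$ given the past. For $u>0$, with probability at least $1-Te^{-u}$,*
$$\sum_i\bar X_i\preceq2\sum_iX_i+2\rho u\,\mathrm{Id}.$$

*Proof.* We follow Tropp [26], who derives from Lieb's theorem that $\mathbf E\operatorname{tr}e^{H+Z}\le\operatorname{tr}e^{H+\ln\mathbf Ee^Z}$ for a fixed symmetric $H$ and a random symmetric $Z$. Given the past,
$$\ln\mathbf Ee^{-X_i/\rho}\preceq\mathbf Ee^{-X_i/\rho}-\mathrm{Id}\preceq-\bar X_i/(2\rho).$$
The trace exponential is monotone, so induction gives $\mathbf E\operatorname{tr}\exp\big(\sum_i(\bar X_i/2-X_i)/\rho\big)\le T$. Apply Markov's inequality. ∎

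We also use Prékopa's theorem [21], which says that integrating out some variables of a log-concave function leaves a log-concave function. Finally, we use the Donsker–Varadhan inequality $\mathbf E_Q[g]\le\mathrm{KL}(Q\|P)+\ln\mathbf E_P[e^g]$.

## 3 The A Posteriori Distribution

A view determines the queries $q^1,\dots,q^T$ that were asked. Let
$$\Phi_i(x)=\big(q^1_i(x),\dots,q^T_i(x)\big)/\sigma,$$
and let $a\in\mathbb R^T$ be the vector of answers divided by $\sigma$. By Bayes' rule, the a posteriori distribution of the data is
$$F(d)\ \propto\ \prod_i\mathcal D_i(d_i)\cdot\exp\Big(-\tfrac12\Big\|\sum_i\Phi_i(d_i)-a\Big\|^2\Big).\tag{2}$$
This holds however the queries were chosen. Moreover $\|\Phi_i(x)-\Phi_i(x')\|^2\le\rho$ for all $x,x'$.

For vectors $\phi_1,\dots,\phi_n\in\mathbb R^T$ and $v\in\mathbb R^n$, define the *residual*
$$\mathrm{res}_\phi(v)=\min_{\lambda\in\mathbb R^T}\Big\{\sum_i(v_i-\langle\lambda,\phi_i\rangle)^2+\|\lambda\|^2\Big\}.$$
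Let $J$ be the Gram matrix of the $\phi_i$, and define $M$ and $\hat\Sigma$ as in Proposition 2. Solving for $\lambda$ gives
$$\mathrm{res}_\phi(v)=\|v\|^2-M^\top(\mathrm{Id}+\hat\Sigma)^{-1}M=v^\top(\mathrm{Id}+J)^{-1}v.\tag{3}$$

**Theorem 1.** *Assume (1). Let $F$ be any distribution of the form (2) with $\|\Phi_i(x)-\Phi_i(x')\|^2\le\rho$ for all $i,x,x'$. Let $S(d)=\sum_if_i(d_i)$ for real functions $f_i$. Draw $d,d'$ independently from $F$, and put*
$$v_i=\frac{f_i(d_i)-f_i(d_i')}{\sqrt2},\qquad\phi_i=\frac{\Phi_i(d_i)-\Phi_i(d'_i)}{\sqrt2}.\tag{4}$$
*Then*
$$(1-N^{-5})\,\mathbf E[\mathrm{res}_\phi(v)]\ \le\ \mathbf{Var}_F[S]\ \le\ 3\,\mathbf E[\mathrm{res}_\phi(v)].$$

The vector $a$ is arbitrary here, which is why the theorem applies to adaptive analysts. We first treat a centered distribution on signs.

**Lemma 1.** *Assume (1), and let $\|\phi_i\|^2\le\rho$ for all $i$. Let $\mu(s)\propto\exp(-\frac12\|\sum_is_i\phi_i\|^2)$ on $\{\pm1\}^n$. For every $v\in\mathbb R^n$,*
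$$(1-N^{-5})\,\mathrm{res}_\phi(v)\le\mathbf E_\mu\langle v,s\rangle^2\le3\,\mathrm{res}_\phi(v).$$

*Proof.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^T$. Write $e^{-\|w\|^2/2}$ as the characteristic function of $\xi$ at $w$, and sum over $s$. This gives
$$\mathbf E_\mu\cos\langle v,s\rangle=\frac{Z(v)}{Z(0)},\qquad\text{where }Z(v)=\mathbf E_\xi\prod_i\cos(\langle\xi,\phi_i\rangle+v_i).$$

We replace the cosine by a log-concave function. Let $V$ be the even $C^2$ function that equals $-\ln\cos x$ on $[-\pi/4,\pi/4]$ and has $V''=2$ elsewhere. Then $1\le V''\le2$ everywhere. Put $\psi=e^{-V}$ and
$$Y_\phi(v)=\mathbf E_\xi\prod_i\psi(\langle\xi,\phi_i\rangle+v_i).$$
Since $Y_\phi(0)$ may be exponentially small, the error of this replacement must be bounded relative to $Y_\phi(0)$.

*Step 1: the log-concave integral.* We claim that
$$e^{-\mathrm{res}_\phi(v)}\le\frac{Y_\phi(v)}{Y_\phi(0)}\le e^{-\mathrm{res}_\phi(v)/2}.\tag{5}$$
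Let $H(\xi,v)=\frac12\|\xi\|^2+\sum_iV(\langle\xi,\phi_i\rangle+v_i)$, so that $Y_\phi(v)$ is proportional to $\int e^{-H(\xi,v)}d\xi$. The quadratic form
$$\|\xi\|^2+\sum_i(\langle\xi,\phi_i\rangle+v_i)^2-\mathrm{res}_\phi(v)$$
is nonnegative, hence convex in $(\xi,v)$. The function $V(x)-x^2/2$ is also convex. Thus $H-\mathrm{res}_\phi/2$ is jointly convex. By Prékopa's theorem, $Y_\phi(v)e^{\mathrm{res}_\phi(v)/2}$ is log-concave. It is even, so it is largest at $0$. This proves the upper bound.

For the lower bound, let $\lambda$ attain the residual, and put $w_i=v_i-\langle\lambda,\phi_i\rangle$. As $V''\le2$,
$$\tfrac12\big(H(\xi-\lambda,v)+H(\xi+\lambda,-v)\big)\le H(\xi,0)+\tfrac12\|\lambda\|^2+\|w\|^2 .$$
Exponentiate, apply the AM–GM inequality and integrate over $\xi$. Since $Y_\phi(-v)=Y_\phi(v)$, this proves (5).

*Step 2: removing one direction.* Suppose $\phi_i\ne0$. Put $e=\phi_i/\|\phi_i\|$, $b_j=\langle\phi_j,e\rangle$ and $\phi'_j=\phi_j-b_je$. Conditioning on $g=\langle\xi,e\rangle$ replaces the vectors $\phi$ by $\phi'$ and the shift $v$ by $v+gb$. Apply (5) to $\phi'$ and use $\mathrm{res}_{\phi'}(b)\le\|b\|^2\le n$. We get
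$$Y_\phi(0)=\mathbf E_gY_{\phi'}(gb)\ge Y_{\phi'}(0)\,\mathbf E_ge^{-ng^2}=\frac{Y_{\phi'}(0)}{\sqrt{1+2n}}\ge\frac{Y_{\phi'}(0)}N.\tag{6}$$
Let $\mathcal E_i$ be the event $|\langle\xi,\phi_i\rangle|>\pi/12$. It is determined by $g$, and it is empty if $\phi_i=0$. By (1),
$$\Pr[\mathcal E_i]\le2e^{-\pi^2/(288\rho)}\le\eta:=N^{-33}.$$

*Step 3: a uniform upper bound.* Consider a product of $n$ factors, the $i$th being either $|\cos(\langle\xi,\phi_i\rangle+v_i)|$ or $\psi(\langle\xi,\phi_i\rangle+v_i)$. We claim that if $m$ factors are of the first kind, its expectation is at most
$$(1+\eta N)^m\,Y_\phi(0)\le2Y_\phi(0).\tag{7}$$
We use induction on $m$, simultaneously for all shifts and all systems of vectors with squared norms at most $\rho$. The case $m=0$ follows from (5).

For every real $c$ there is a $c'$ such that
$$|\cos(x+c)|\le\psi(x+c')\quad\text{whenever }|x|\le\pi/12.$$
Indeed, by periodicity we may assume $|c|\le\pi/2$. If $|c|\le\pi/6$, take $c'=c$. Otherwise $|\cos(x+c)|\le\cos(\pi/12)\le\psi(x)$, and we take $c'=0$.

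Now choose a cosine factor, say the $i$th. Outside $\mathcal E_i$ it is bounded by a $\psi$ factor. By induction, this part of the expectation is at most $(1+\eta N)^{m-1}Y_\phi(0)$.

On $\mathcal E_i$, condition on $g$. Since $\phi_i'=0$, the $i$th factor is at most $1=\psi(\langle\xi,\phi'_i\rangle)$. By induction applied to $\phi'$, and by (6), this part is at most $\eta(1+\eta N)^{m-1}NY_\phi(0)$. Adding the two parts proves (7).

*Step 4: comparing the integrals.* Let $\|v\|_\infty\le\pi/6$. The integrands of $Z(v)$ and $Y_\phi(v)$ agree unless some $\mathcal E_i$ occurs. On $\mathcal E_i$, condition on $g$ and apply (7) and (6). The absolute value of each integrand then has conditional expectation at most $2NY_\phi(0)$. Hence
$$|Z(v)-Y_\phi(v)|\le4nN\eta\,Y_\phi(0)\le N^{-20}Y_\phi(0).$$
It follows that
$$\left|\mathbf E_\mu\cos\langle v,s\rangle-\frac{Y_\phi(v)}{Y_\phi(0)}\right|\le3N^{-20}.\tag{8}$$

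*Step 5: the variance.* By homogeneity assume $\|v\|=1$. Then $|\langle v,s\rangle|\le\sqrt n$. By (3), $r=\mathrm{res}_\phi(v)$ lies in $[1/N,1]$. Put $t=N^{-4}$. Taylor's theorem gives
$$\left|\frac2{t^2}\big(1-\mathbf E_\mu\cos\langle tv,s\rangle\big)-\mathbf E_\mu\langle v,s\rangle^2\right|\le\frac{t^2n^2}{12},$$
and (5) gives
$$r-\frac{t^2}4\le\frac2{t^2}\left(1-\frac{Y_\phi(tv)}{Y_\phi(0)}\right)\le2r.$$
Together with (8), the errors total at most $t^2n^2/12+t^2/4+6N^{-12}\le N^{-6}\le N^{-5}r$. The lemma follows. ∎

*Proof of Theorem 1.* Put $A=\sum_i\Phi_i(d_i)$ and $A'=\sum_i\Phi_i(d'_i)$. By the parallelogram law,
$$F(d)F(d')\propto\prod_i\mathcal D_i(d_i)\mathcal D_i(d_i')\cdot e^{-\|A+A'-2a\|^2/4}\cdot e^{-\|\sum_i\phi_i\|^2/2}.$$
Exchanging $d_i$ with $d_i'$ preserves the first two factors and negates $v_i$ and $\phi_i$. It also preserves $\mathrm{res}_\phi(v)$.

Condition on the $n$ unordered pairs $\{d_i,d_i'\}$, and fix a reference order for each. The actual orders are then described by a sign vector with the distribution $\mu$ of Lemma 1. (If $d_i=d_i'$, use a fair sign; here $v_i=0$ and $\phi_i=0$.) Since $\mathbf{Var}_F[S]=\mathbf E(\sum_iv_i)^2$, the theorem follows by applying Lemma 1 and averaging over the pairs. ∎

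## 4 What a SuLQ Database Does Not Reveal

We now show that the residual in Theorem 1 is nearly maximal when the statistic is uncorrelated with the queries.

**Theorem 2.** *Assume (1). Let $h_i:\mathcal X\to[-1,1]$ satisfy $\mathbf{Cov}_{\mathcal D_i}[h_i,q_i]=0$ for every $i$ and every query $q$ that the analyst may ask. Let $S=\sum_ih_i(d_i)$. Then*
$$\mathbf{Var}\big[\mathbf E[S\mid\tau]\big]\ \le\ K:=55\,T\ln(1+n/\sigma^2)+1 .$$
*Equivalently, every estimate $\hat S(\tau)$ satisfies $\mathbf E(\hat S-S)^2\ge\mathbf{Var}[S]-K$.*

We fix the analyst's coins throughout the proof. This is allowed because they are independent of $S$. We need two facts about the view.

**Lemma 2.** $I(d;\tau)\le L/2$.

*Proof.* Condition on the first $t-1$ answers. The data then have a distribution of the form (2), with the unused coordinates set to zero, and the next query $q$ is fixed. By Theorem 1 and $\mathrm{res}_\phi(v)\le\|v\|^2$, its exact answer has variance at most $3\sum_i\mathbf{Var}[q_i(d_i)]\le n$. A Gaussian maximizes entropy for a given variance, so the noisy answer carries at most $\frac12\ln(1+n/\sigma^2)$ nats about $d$. Sum over $t$. ∎

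The second fact is a consequence of the Rényi privacy of Gaussian noise [20]. Write $d_{<i}=(d_1,\dots,d_{i-1})$.

**Lemma 3.** *Let $p_i$ be the distribution of $d_i$ given $(\tau,d_{<i})$. Let $\beta_i$ be the $\mathcal D_i$-measure of $\{x:p_i(x)<\mathcal D_i(x)/2\}$. Then $\mathbf E\beta_i\le N^{-13}$.*

*Proof.* Let $d^*$ be $d$ with row $i$ resampled, and let $\tau^*$ be a view generated from $d^*$. Let $P$ and $P^*$ be the laws of $(d_i,d_{<i},\tau)$ and $(d_i,d_{<i},\tau^*)$. Under $P^*$, the first component is independent of the others. So $\Lambda=dP^*/dP$ equals $\mathcal D_i(d_i)/p_i(d_i)$, and $\mathbf E\beta_i=P^*[\Lambda>2]$.

For fixed $d$ and $d^*$, the log-likelihood ratio of the two views, evaluated at $\tau^*$, is $\sum_t(\Delta_tg_t+\Delta_t^2/2)$. Here the $g_t$ are independent standard Gaussians, and $\Delta_t$ is determined by the earlier answers, with $|\Delta_t|\le1/\sigma$. The $u$th moment of this likelihood ratio is therefore at most $e^{u(u+1)\rho/2}$.

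By Jensen's inequality, discarding variables cannot increase this moment. Hence $\mathbf E_{P^*}\Lambda^u\le e^{u^2\rho}$ for $u\ge1$. With $u=20\ln N$, Markov's inequality gives $P^*[\Lambda>2]\le2^{-u}N^{0.4}\le N^{-13}$. ∎

*Proof of Theorem 2.* Let $F$ be the a posteriori distribution given $\tau$. Let $d$ be the true data and $d'$ a fresh sample from $F$. Given $\tau$, these are independent samples from $F$. Define $v_i,\phi_i$ by (4) with $f_i=h_i$, and define $M,\hat\Sigma$ as before. Then $v_i^2\le2$ and $\|\phi_i\|^2\le\rho/2$. Also,
$$\mathbf E\|v\|^2=\sum_i\mathbf E\,\mathbf{Var}[h_i(d_i)\mid\tau]=\mathbf{Var}[S]-\sum_i\mathbf{Var}\big[\mathbf E[h_i(d_i)\mid\tau]\big].$$
Theorem 1, equation (3) and the law of total variance give
$$\mathbf{Var}\big[\mathbf E[S\mid\tau]\big]\le\sum_i\mathbf{Var}\big[\mathbf E[h_i(d_i)\mid\tau]\big]+\mathbf E\big[M^\top(\mathrm{Id}+\hat\Sigma)^{-1}M\big]+2nN^{-5}.\tag{9}$$

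*The first term.* By Pinsker's inequality, its $i$th summand is at most $2I(d_i;\tau)$. The rows are independent, so the sum is at most $2I(d;\tau)\le L$.

*The second term, with a larger normalization.* Fix $\tau$, and hence the functions $\Phi_i$. Let $P_0$ be the distribution under which $d$ and $d'$ are independent a priori samples. Put
$$\Sigma=\mathbf E_{P_0}\hat\Sigma,\qquad G=\mathrm{Id}+\hat\Sigma+\Sigma.$$
Under $P_0$ the pairs $(v_i,\phi_i)$ are independent, and $\mathbf E_{P_0}[v_i\phi_i]=\mathbf{Cov}_{\mathcal D_i}[h_i,\Phi_i]=0$. Proposition 2 and the Donsker–Varadhan inequality give
$$\mathbf E_{F\times F}\big[\tfrac14M^\top G^{-1}M-\tfrac12\ln\det G\big]\le2\,\mathrm{KL}(F\,\|\,\mathcal D_1\times\dots\times\mathcal D_n).$$
Since $\operatorname{tr}G\le T+n\rho$, we have $\ln\det G\le L$. Averaged over $\tau$, the right side is $2I(d;\tau)\le L$. Therefore
$$\mathbf E[M^\top G^{-1}M]\le6L.\tag{10}$$

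*Comparing the normalizations.* Given $\tau$, reveal the pairs $(d_i,d_i')$ in order. The next pair has distribution $p_i\times p_i'$, where $p_i'$ and $\beta'_i$ are defined for $d'$ as in Lemma 3. Let $\bar X_i$ be the conditional expectation of $\phi_i\phi_i^\top$. Outside the two exceptional sets of that lemma, $p_i\times p_i'$ is at least one quarter of $\mathcal D_i\times\mathcal D_i$. Hence
$$4\sum_i\bar X_i\ \succeq\ \Sigma-\sum_i(\beta_i+\beta_i')\,\mathrm{Id}.$$

The pair $(d',\tau)$ has the same law as $(d,\tau)$. So by Lemma 3, $\sum_i(\beta_i+\beta_i')\le1$ except with probability $2N^{-12}$. By Proposition 3 with $u=13\ln N$, we have $\sum_i\bar X_i\preceq2\hat\Sigma+\frac14\mathrm{Id}$ except with probability $N^{-12}$.

When both bounds hold, $\Sigma\preceq8\hat\Sigma+2\,\mathrm{Id}$. Then $G\preceq9(\mathrm{Id}+\hat\Sigma)$, and so
$$M^\top(\mathrm{Id}+\hat\Sigma)^{-1}M\le9M^\top G^{-1}M.$$
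In all cases the left side is at most $\|v\|^2\le2n$, by (3). Thus (10) bounds the second term of (9) by $54L+6nN^{-12}$. The total is at most $55L+1$. ∎

Because the row distribution in Theorem 2 is arbitrary, the theorem also bounds the analyst's ability to distinguish populations.

**Corollary 1.** *Assume (1). Let $\mathcal D$ be a row distribution and let $|h|\le1$. Suppose $\mathbf E_{\mathcal D}[h]=0$ and $\mathbf E_{\mathcal D}[hq_i]=0$ for all permitted $q_i$. Let $\tau_\theta$ be the view when all rows are drawn from $\mathcal D^\theta=(1+\theta h)\mathcal D$. For $\theta,\theta'\in[-\frac12,\frac12]$,*
$$\mathrm{SD}(\tau_\theta,\tau_{\theta'})\le|\theta-\theta'|\sqrt K .$$

*Proof.* The function $h_\theta=h/(1+\theta h)$ is bounded by 2 in absolute value. Under $\mathcal D^\theta$ it has mean zero and is uncorrelated with all permitted $q_i$. Let $S_\theta=\sum_ih_\theta(d_i)$. For any event $\mathcal E$ determined by the view,
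$$\frac{d}{d\theta}\Pr_\theta[\mathcal E]=\mathbf E_\theta[\mathbf 1_{\mathcal E}S_\theta]=\mathbf{Cov}_\theta\big[\mathbf 1_{\mathcal E},\mathbf E_\theta[S_\theta\mid\tau]\big].$$
By Cauchy–Schwarz and Theorem 2 applied to $h_\theta/2$, this is at most $\frac12\cdot2\sqrt K$ in absolute value. Integrate over $\theta$. ∎

## 5 Datamining on Overlapping Databases

In this section all rows are drawn from one unknown distribution $\mathcal D$. The analyst wants the frequency $\mathbf E_{\mathcal D}[f]$, or the count $\sum_if(d_i)$, of a function $f:\mathcal X\to[0,1]$.

### 5.1 The Lower Bound

Let $\mathcal Q$ be the linear span of the constants and all permitted functions $q_i$. Let $\gamma(f)=\min_{g\in\mathcal Q}\|f-g\|_\infty$.

**Theorem 3.** *Assume (1), and let $\alpha=\gamma(f)/(10\sqrt K)>0$. There are two row distributions such that:*

1. *On at least one of them, any given analyst misses the frequency of $f$ by at least $\alpha$ with probability at least $2/5$.*
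2. *On at least one of them, any given analyst misses the count of $f$ by at least $\alpha n-3\sqrt n$ with probability at least $0.37$.*

*Proof.* By linear programming duality, there is a signed measure $\nu$ on $\mathcal X$ that annihilates $\mathcal Q$ and satisfies
$$\sum_x|\nu(x)|=1,\qquad\sum_xf(x)\nu(x)=\gamma(f).$$
Apply Corollary 1 with $\mathcal D=|\nu|$, $h=\operatorname{sign}\nu$ and $\theta=\pm1/(10\sqrt K)$. The two frequencies differ by $2\alpha$, while the views have statistical distance at most $1/5$. An estimate cannot be at distance less than $\alpha$ from both frequencies. So the two success probabilities sum to at most $6/5$, which proves the first part.

By Chebyshev's inequality, the count is within $3\sqrt n$ of its mean except with probability $1/36$. This gives the second part. ∎

For a vertical partition, write $f=\sum_B\hat f(B)\chi_B$, where $\chi_B(x)=(-1)^{\sum_{j\in B}x_j}$. The space $\mathcal Q$ is spanned by those $\chi_B$ for which $B$ lies within some $A_j$. For any other $B$, the Boolean parity of the attributes in $B$ has $\gamma=1/2$. Its frequency therefore cannot be learned to within $1/(20\sqrt K)$, whatever the number of attributes and databases.

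### 5.2 Learning Functions of Many Attributes

Assume that the sets $A_j$ cover $[k]$. Let $\kappa(f)$ be the least number such that every $B$ with $\hat f(B)\ne0$ is covered by at most $\kappa(f)$ of the $A_j$. Then $f\in\mathcal Q$ if and only if $\kappa(f)\le1$.

It suffices to estimate each $\mathbf E[\chi_B]$. Split $B$ into disjoint nonempty sets $B_1,\dots,B_s$, each held by one database, with $s\le\kappa(f)$. Then $\chi_B=X_1\cdots X_s$, where $X_l=\chi_{B_l}$.

We use joint cumulants. Recall that they are multilinear and add over independent random vectors. Those of order at least two are unchanged by constant shifts. Moments are recovered from the formula
$$\mathbf E[X_1\cdots X_s]=\sum_\pi\prod_{P\in\pi}\mathrm{cum}(X_l:l\in P),\tag{11}$$
where $\pi$ ranges over the partitions of $[s]$.

Let $m$ be the largest power of two not exceeding $T/(k2^{k+1})$. Let $b=\lfloor\sigma^2/m\rfloor$, and let $H$ be an $m\times m$ Hadamard matrix.

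> **Cumulant Procedure $\mathcal C$**
>
> Input: functions $X_1,\dots,X_s$, each held by one database.
>
> 1. Fix $m$ disjoint blocks of $b$ rows.
> 2. For each $l$ and each row $t$ of $H$, ask for the number of records with $X_l=1$ in the blocks $u$ with $H_{tu}=1$. Ask the same for the blocks with $H_{tu}=-1$.
> 3. Convert these answers into noisy values of $\sum_uH_{tu}\sum_{i\in\text{block }u}X_l(d_i)$. Multiply by $H^{-1}$ to obtain noisy block sums $Y_{u,l}$.
> 4. For each nonempty $P\subseteq[s]$, compute the empirical joint cumulant of $(Y_{u,l})_{l\in P}$ over the $m$ blocks, and divide by $b$.
> 5. Substitute these values into (11), and clip the result to $[-1,1]$.

**Theorem 4.** *Let $k2^{k+1}\le T\le\sigma^2\le n$ and $\kappa=\kappa(f)\ge2$. For every $\mathcal D$, at most $T$ non-adaptive subset queries estimate the frequency of $f$ to within*
$$O_k\big((\sigma^2/T)^{\kappa/2-1}/\sqrt T\big)$$
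*with probability at least $9/10$.*

*Proof.* Run $\mathcal C$ for each nonempty $B$ with $\hat f(B)\ne0$. This takes at most $2^k\cdot k\cdot2m\le T$ queries. The blocks exist because $b\ge1$ and $mb\le n$.

Each signed sum in Step 3 has noise variance $8\sigma^2$. Since $H/\sqrt m$ is orthogonal, the $Y_{u,l}$ carry independent centered Gaussian noises of variance $8\sigma^2/m\le16b$. So the vectors $(Y_{u,l})_l$ are independent and identically distributed. The noise contributes nothing to a joint cumulant with distinct indices, and hence
$$\mathrm{cum}(Y_{u,l}:l\in P)=b\cdot\mathrm{cum}(X_l:l\in P).$$

The variables $(Y_{u,l}-\mathbf EY_{u,l})/\sqrt b$ are sub-Gaussian with a constant parameter. By Chebyshev's inequality, with probability at least $9/10$, all their empirical mixed moments of order at most $k$, in all runs, have error $O_k(m^{-1/2})$. A cumulant is a fixed polynomial in these moments. After undoing the shift and the scaling, the estimate in Step 4 has error $O_k(b^{|P|/2-1}m^{-1/2})$.

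Put $\epsilon=b^{\kappa/2-1}m^{-1/2}$. The cumulants of the $X_l$ are $O_k(1)$. If $\epsilon\le1$, formula (11) therefore has error $O_k(\epsilon)$. If $\epsilon>1$, clipping gives the same bound. Finally, $m=\Theta_k(T)$ and $b=O_k(\sigma^2/T)$. ∎

Let $\mathrm{err}(f)$ be the least error to within which some analyst can estimate the count of $f$, with probability $2/3$, for every $\mathcal D$.

**Corollary 2.** *Fix $k$, a cover of $[k]$ by sets $A_j$, and $f:\{0,1\}^k\to[0,1]$. Suppose that (1) holds, $\sigma^2\le n$, $T\ge k2^{k+1}$, and $n$ is sufficiently large.*

1. *If $\kappa(f)\le1$, then $\mathrm{err}(f)=O(\sigma/\sqrt T)$.*
2. *If $\kappa=\kappa(f)\ge2$, then*
$$\Omega\left(\frac n{\sqrt{T\ln(1+n/\sigma^2)}}\right)\le\mathrm{err}(f)\le O\left(\Big(\frac{\sigma^2}T\Big)^{\kappa/2-1}\frac n{\sqrt T}\right).$$

*The same bounds hold for subset queries with centered binomial noise of variance $\sigma^2$.*

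*Proof.* In the first case, the count is a linear combination of a constant and at most $2^k$ permitted counts. Ask for each of these $\lfloor T/2^k\rfloor$ times and average.

In the second case $\gamma(f)>0$. We have $K=O(L)=o(n)$, so the term $3\sqrt n$ in Theorem 3 is of lower order. This gives the lower bound. The upper bound follows from Theorem 4, since the count is within $3\sqrt n\le3n/\sqrt T$ of its mean except with probability $1/36$.

All these probability bounds hold with constant slack, so Proposition 1 transfers them to binomial noise. ∎

## 6 Datamining on Published Statistics

Suppose a bureau publishes noisy counts of $\ell$-way conjunctions on subsets of the rows. Dwork and Nissim showed how to learn functions of $2\ell$ attributes from such a publication. This setting is a vertical partition in which the $A_j$ are all sets of $\ell$ attributes.

Procedure $\mathcal C$ is non-adaptive, and each of its queries is a sum of at most $2^\ell$ conjunction queries. For fixed $k$, a suitable publication therefore supports functions of all $k$ attributes. In the other direction, Theorem 3 applies already to the parity of $\ell+1$ attributes. Under (1), estimating its frequency to within a small $\alpha$ requires $\Omega(1/(\alpha^2\log n))$ published counts, however the subsets are chosen.

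A publisher need not restrict itself to noisy counts. For three publishers we can show that no private mechanism does better than the order of the sampling error.

Let $x,y,z\in\{\pm1\}^n$ be the three columns. The first database holds $(x,y)$ and the second holds $(x,z)$. They use independent coins and may interact with the analyst arbitrarily, sending messages from a countable set. Each is $\varepsilon$-differentially private: changing one entry of its table changes the probability of any sequence of its replies by a factor of at most $e^\varepsilon$. Let $\tau$ be the analyst's view.

We then give the analyst the entire table $(y,z)$. This covers any publication by the third database, and any later interaction with it.

**Theorem 5.** *In this setting, let $x,y,z$ be independent and uniform, and let $S=\sum_jx_jy_jz_j$. For every estimate $\hat S(\tau,y,z)$ and every $r\ge0$,*
$$\Pr\big[|S-\hat S|\le r\big]\le\frac{2e^{4\varepsilon}(r+2)}{\sqrt n}.$$

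*Proof.* Fix $\tau$. The a posteriori distribution has the form $F(x,y,z)=a(x,y)\,c(x,z)$. Both factors are positive, and each changes by a factor of at most $e^\varepsilon$ when one entry is flipped. Write $x^j$ for $x$ with its $j$th entry flipped.

Let $\eta_j(x,y)$ be the mean of $y_j$ given $y_{<j}$ under the distribution proportional to $a(x,\cdot)$. Define $\zeta_j(x,z)$ from $c(x,\cdot)$ in the same way. Both have absolute value at most $\tanh(\varepsilon/2)\le1-e^{-\varepsilon}$. Define the weights
$$w_j(x,y,z)=a(x^j,y)\,c(x,z)\,\big(1-y_j\eta_j(x^j,y)\big)\big(1-z_j\zeta_j(x,z)\big).$$
Then $w_j\ge e^{-3\varepsilon}F$. Note that the shared entry is flipped in only one of the two tables.

Let $\Psi$ be $S-\hat S$ clipped to $[-r-2,r+2]$, and consider
$$\Gamma=\sum_j\sum_{x,y,z}w_j(x,y,z)\,x_jy_jz_j\big(\Psi(x,y,z)-\Psi(x^j,y,z)\big).$$
Flipping $x_j$ subtracts $2x_jy_jz_j$ from $S$ and leaves $\hat S$ unchanged. So each summand is nonnegative, and it equals $2w_j$ when $|S-\hat S|\le r$. Hence
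$$\Gamma\ge2ne^{-3\varepsilon}\Pr_F\big[|S-\hat S|\le r\big].$$

On the other hand, substituting $x\mapsto x^j$ in the subtracted terms gives $\Gamma=\mathbf E_F[\Psi\cdot(W_1+W_2)]$, where
$$W_1=\sum_j\frac{a(x^j,y)}{a(x,y)}\,x_j\big(y_j-\eta_j(x^j,y)\big)\big(z_j-\zeta_j(x,z)\big),$$
$$W_2=\sum_j\frac{c(x^j,z)}{c(x,z)}\,x_j\big(z_j-\zeta_j(x^j,z)\big)\big(y_j-\eta_j(x,y)\big).$$

Given $(x,y)$, the variables $z_j-\zeta_j(x,z)$ are martingale differences of variance at most 1. Their coefficients in $W_1$ are fixed and at most $2e^\varepsilon$ in absolute value. Thus $\mathbf E_FW_1^2\le4e^{2\varepsilon}n$. Conditioning on $(x,z)$ gives the same bound for $W_2$. Therefore $\Gamma\le4e^\varepsilon(r+2)\sqrt n$. Compare the two bounds on $\Gamma$ and average over $\tau$. ∎

## 7 Open Problems

**Arbitrary Private Mechanisms.** Theorem 2 allows any overlap and any adaptivity, but only noisy counts. Theorem 5 allows any pure differentially private mechanism, but only three databases, one of them consulted last. We do not know whether the $\Omega(\sqrt n)$ bound holds when all these restrictions are removed.

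**Large Noise.** For $\kappa\ge3$ the bounds of Corollary 2 differ by a factor of $(\sigma^2/T)^{\kappa/2-1}$, apart from a logarithm. This factor is polylogarithmic under the calibration of [13] with constant $\delta$, but it is polynomial when $\delta$ is polynomially small. We expect the upper bound to be the correct one.

**Small Noise.** We used the logarithm in (1) to control the events $\mathcal E_i$, and again in Lemma 3 and the matrix comparison. It is open whether Theorem 2 holds when $\sigma^2$ is a large constant times $T$. By [5], no bound of the form $T\cdot\mathrm{polylog}(n)$, uniform in the number of attributes, can hold for exact answers.

## References

1. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, *Improved Algorithms for Linear Stochastic Bandits*, NIPS 2011.
2. C. Amorino and A. Gloter, *Minimax Rate for Multivariate Data under Componentwise Local Differential Privacy Constraints*, arXiv:2305.10416, 2023.
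3. N. Anari, F. Koehler and T.-D. Vuong, *Trickle-Down in Localization Schemes and Applications*, STOC 2024.
4. A. Auddy, T. T. Cai and A. Chakraborty, *Interaction and Minimax Rates in Differentially Private Vertical Federated Linear Regression*, arXiv:2612.06230, 2026.
5. L. Babai, A. Gál, P. G. Kimmel and S. V. Lokam, *Communication Complexity of Simultaneous Messages*, SIAM Journal on Computing 33(1), 2003.
6. L. Babai, N. Nisan and M. Szegedy, *Multiparty Protocols, Pseudorandom Generators for Logspace, and Time-Space Trade-offs*, Journal of Computer and System Sciences 45(2), 1992.
7. B. Bercu and A. Touati, *Exponential Inequalities for Self-Normalized Martingales with Applications*, Annals of Applied Probability 18(5), 2008.
8. H. J. Brascamp and E. H. Lieb, *On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation*, Journal of Functional Analysis 22, 1976.
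9. G. Brassard, P. Høyer, M. Mosca and A. Tapp, *Quantum Amplitude Amplification and Estimation*, Contemporary Mathematics 305, 2002.
10. A. Chakraborty, A. Auddy and T. T. Cai, *When Data Can't Meet: Estimating Correlation Across Privacy Barriers*, NeurIPS 2025.
11. I. Dinur and K. Nissim, *Revealing Information While Preserving Privacy*, PODS 2003.
12. C. Dwork, F. McSherry, K. Nissim and A. Smith, *Calibrating Noise to Sensitivity in Private Data Analysis*, TCC 2006.
13. C. Dwork and K. Nissim, *Privacy-Preserving Datamining on Vertically Partitioned Databases*, CRYPTO 2004.
14. U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, *Communication Complexity of Estimating Correlations*, STOC 2019.
15. I. Haitner, N. Mazor, J. Silbak and E. Tsfadia, *On the Complexity of Two-Party Differential Privacy*, STOC 2022.
16. F. Koehler, H. Lee and A. Risteski, *Sampling Approximately Low-Rank Ising Models: MCMC Meets Variational Methods*, COLT 2022.
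17. J. L. Lebowitz, *GHS and Other Inequalities*, Communications in Mathematical Physics 35, 1974.
18. T. Lee, G. Schechtman and A. Shraibman, *Lower Bounds on Quantum Multiparty Communication Complexity*, CCC 2009.
19. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan, *The Limits of Two-Party Differential Privacy*, FOCS 2010.
20. I. Mironov, *Rényi Differential Privacy*, CSF 2017.
21. A. Prékopa, *On Logarithmic Concave Measures and Functions*, Acta Scientiarum Mathematicarum 34, 1973.
22. O. Regev and N. Stephens-Davidowitz, *An Inequality for Gaussians on Lattices*, SIAM Journal on Discrete Mathematics 31(2), 2017.
23. D. Russo and J. Zou, *Controlling Bias in Adaptive Data Analysis Using Information Theory*, AISTATS 2016.
24. P. Sawettamalya and H. Yu, *Gap-Majority Lemmas in Communication Complexity*, arXiv:2607.07396, 2026.
25. A. A. Sherstov, *Communication Lower Bounds Using Directional Derivatives*, Journal of the ACM 61(6), 2014.
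26. J. A. Tropp, *Freedman's Inequality for Matrix Martingales*, Electronic Communications in Probability 16, 2011.
27. S. L. Warner, *Randomized Response: A Survey Technique for Eliminating Evasive Answer Bias*, Journal of the American Statistical Association 60, 1965.
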